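# The exact cone condition for symmetric NMF, with applications in network modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Omega=YJY'$ be an irreducible non-negative matrix of rank $K$, where $J$ is diagonal with $q$ entries $1$ and $m=K-q$ entries $-1$. How narrow a cone must contain the rows of $Y$ to guarantee that $\Omega=ZPZ'$ with non-negative $Z\in\mathbb R^{n,K}$ and $P\in\mathbb R^{K,K}$? For $m\le K/2$, Jin (2022) showed that a circular cone whose half-angle has cosine $\sqrt{1-1/K}$ suffices. We find the exact answer for every $K\ge3$ and every $m$. The critical cosine is $\sqrt{1-1/\kappa}$, where $\kappa=q+\sum_{j=1}^q m_j^2$ and the integers $m_j$ split $m$ as evenly as possible. Optimality follows from a Turán-type inequality for the eigenvalues of symmetric non-negative matrices. We also weaken the hypothesis in the original range $m\le K/2$, where we give exact criteria for elliptic cones and for tilted circular cones. As an application, we obtain conditions with constants independent of $K$ under which a rank-$K$ network model is a degree-corrected mixed-membership model.

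## 1 Introduction

Let $n\ge K\ge 3$ and $0\le m\le K-1$, and put $q=K-m$. We study the following *Non-negative Matrix Factorization (NMF)* problem, posed by Jin [6].

> Suppose $\Omega\in\mathbb R^{n,n}$ is symmetric, irreducible and entrywise non-negative, with rank $K$ and $m$ negative eigenvalues. Are there entrywise non-negative $Z\in\mathbb R^{n,K}$ and $P\in\mathbb R^{K,K}$ with $\Omega=ZPZ'$?

**Definition 1.1** *If such $Z$ and $P$ exist, the NMF problem is called solvable for $\Omega$.*

In the terminology of Kokol Bukovšek and Šmigoc [11], solvability means that the SNT-rank of $\Omega$ equals its rank. We leave out $K\le2$, where the problem is always solvable [6, Theorem 2.2].

Let $J$ be the $K\times K$ diagonal matrix with $q$ entries $1$ followed by $m$ entries $-1$. Every $\Omega$ as above can be written as

$$\Omega=YJY',\qquad Y=[y_1,\dots,y_n]'\in\mathbb R^{n,K}\text{ of full rank}.\tag{1.1}$$

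Let $\mathcal S_{K,m}$ be the set of unit vectors in $\mathbb R^K$ supported on the first $q$ coordinates. The known sufficient conditions closest to ours ask for a vector $y_0\in\mathcal S_{K,m}$ with

$$|(y_0,y_i)|/\|y_i\|\ge c,\qquad 1\le i\le n.\tag{1.2}$$

### 1.1 Known cone conditions

For $m=0$, So and Xu [13] showed that $c=\sqrt{1-1/K}$ suffices; see also [12, Theorem 3.137] and the recent treatment in [14]. The main theorem of Jin [6, Theorem 2.1] gives the same constant for all $m\le K/2$.

For $m>K/2$, the proof of [6, Theorem 2.5] gives solvability when

$$c^{-2}-1\le \frac1{a_m(K-1)}.\tag{1.3}$$

The left side is the squared tangent of the half-angle of the cone. The number $a_m$ is defined by an optimization over orthogonal matrices, and taking a trace in its definition shows that $a_m\ge 2m-K+1$. Equality amounts to realizing the spectrum $(2m-K+1,1,\dots,1,-1,\dots,-1)$ by a multiple of a symmetric doubly stochastic matrix. Jin and Huang [7] give constructions and obstructions for this inverse eigenvalue problem. We know their work through the account in [9, Section 3], which describes $m>K/2$ as the harder case.

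### 1.2 The link with network models

In a rank-$K$ network model, distinct nodes $i$ and $j$ are joined with probability $\Omega(i,j)$, where $\Omega$ has rank $K$. The *Degree-Corrected Mixed-Membership (DCMM)* model [8] is the special case

$$\Omega=\Theta\Pi P\Pi'\Theta.\tag{1.4}$$

Here $\Theta$ is a positive diagonal matrix of degree parameters, the rows of $\Pi\in\mathbb R^{n,K}$ are probability vectors of community memberships, and $P$ is symmetric and non-negative. As observed in [6], dividing each row of $Z$ by its sum turns $ZPZ'$ into (1.4). So a rank-$K$ model has a DCMM form exactly when its NMF problem is solvable.

### 1.3 Results and contributions

Let $s=\lfloor m/q\rfloor$ and define

$$\kappa=\kappa(K,m)=q+\min\Big\{\sum_{j=1}^q m_j^2:\ m_j\in\mathbb Z_{\ge0},\ \sum_{j=1}^q m_j=m\Big\}=q+(2s+1)m-s(s+1)q.\tag{1.5}$$

The last equality holds because $(m_j-s)(m_j-s-1)\ge0$, with equality for an even split. We have $\kappa=K$ if $m\le K/2$, and $\kappa>K$ otherwise.

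Our first contribution is that the optimal constant in (1.2) is $\sqrt{1-1/\kappa}$ for every $(K,m)$. For all $K/2<m<K-1$, this is strictly better than (1.3), even if $a_m$ takes its smallest conceivable value. The gain in squared tangent can be of order $K$.

Our second contribution is a weaker hypothesis, in which the circular cone is replaced by an elliptic one. This strictly enlarges the class of matrices covered, also when $m\le K/2$. In that range we further remove the requirement $y_0\in\mathcal S_{K,m}$ and compute the exact cost of doing so.

The hardest step is optimality for $m>K/2$. It rests on the sharp inequality $\|P\|\,\|P^{-1}\|_*\ge\kappa$ for nonsingular symmetric non-negative $K\times K$ matrices with $m$ negative eigenvalues.

**Notations.** The standard basis of $\mathbb R^K$ is $e_1,\dots,e_K$, and a prime denotes the transpose. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. For matrices and vectors, "non-negative" and "positive" are meant entrywise. We write $x_+=\max\{x,0\}$.

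## 2 Main results on NMF

All results of this section are proved in the supplement.

**Theorem 2.1** *Fix $K\ge3$ and $0\le m\le K-1$.*

*(a) Let $\Omega$ be as in (1.1). If some $y_0\in\mathcal S_{K,m}$ satisfies*

$$|(y_0,y_i)|/\|y_i\|\ge\sqrt{1-1/\kappa(K,m)},\qquad 1\le i\le n,$$

*then the NMF problem is solvable for $\Omega$.*

*(b) For every $0<c<\sqrt{1-1/\kappa(K,m)}$, there are an $n$ and a positive matrix $\Omega$ as in (1.1) such that (1.2) holds with $y_0=e_1$, but the NMF problem is not solvable for $\Omega$.*

Part (b) rules out all factorizations, including those that do not come from rotating $Y$. In particular, the constant $\sqrt{1-1/K}$ fails for every $m>K/2$.

To compare with (1.3), suppose $K/2<m<K-1$ and let $g=2m-K+1$, so that $g,q\ge2$. Using the split $(g,1,\dots,1)$ in (1.5),

$$\kappa-1\le g^2+2(q-1)<g^2+2g(q-1)=g(K-1)\le a_m(K-1).$$

The table lists the squared tangents allowed by the two results.

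| $(K,m)$ | $(5,3)$ | $(6,4)$ | $(9,6)$ | $(30,20)$ | $(3q,2q)$ |
|---|---|---|---|---|---|
| Condition (1.3), at best | $1/8$ | $1/15$ | $1/32$ | $1/319$ | $1/[(q+1)(3q-1)]$ |
| Theorem 2.1 (exact) | $1/6$ | $1/9$ | $1/14$ | $1/49$ | $1/(5q-1)$ |

### 2.1 The case of elliptic cones

The rows of $Y$ often spread much more in some directions than in others. To exploit this, take positive numbers $\rho=(\rho_2,\dots,\rho_K)$ and define

$$\mathcal C(\rho)=\Big\{y\in\mathbb R^K:\ \sum_{k=2}^K \frac{y(k)^2}{\rho_k^2}\le y(1)^2\Big\},\qquad \Gamma(\rho)=\sum_{k=2}^q\rho_k^2+\min\sum_{j=1}^q\Big(\sum_{k\in G_j}\rho_k\Big)^2 .$$

The minimum is over partitions of $\{q+1,\dots,K\}$ into $q$ possibly empty groups $G_1,\dots,G_q$. We always have

$$\sum_{k=2}^K\rho_k^2\le\Gamma(\rho)\le\Big(\sum_{k=2}^K\rho_k\Big)^2,\tag{2.1}$$

with equality on the left if $m\le K/2$ and on the right if $m=K-1$.

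Call a set $\mathcal C\subset\mathbb R^K$ *admissible* if, for every $n$, the NMF problem is solvable for every irreducible non-negative $\Omega$ of the form (1.1) with all $y_i\in\mathcal C$.

**Theorem 2.2** *Fix $K\ge3$ and $0\le m\le K-1$.*

*(a) If $\Gamma(\rho)\le1$, then $\mathcal C(\rho)$ is admissible. When $m\le K/2$, one can take $Z=YQ'$ and $P=QJQ'$ with $Q$ orthogonal.*

*(b) Suppose that $m\le K/2$, or $m=K-1$, or all $\rho_k$ are equal. If $\Gamma(\rho)>1$, then $\mathcal C(\rho)$ is not admissible. There is a counterexample in which $\Omega$ is positive and $Y$ has orthogonal columns, the first being the all-ones vector.*

Thus for $m\le K/2$, the cone $\mathcal C(\rho)$ is admissible if and only if $\sum_k\rho_k^2\le1$. Theorem 2.1 of [6] corresponds to the single point $\rho_2^2=\dots=\rho_K^2=1/(K-1)$ of this region.

**Remark 1.** The two extreme values of $m$ have known geometric counterparts. For $m=0$, the condition is the classical trace criterion for a quadric cone to have mutually perpendicular tangent hyperplanes. For $m=K-1$, it is essentially the criterion of Gibson, Saldanha and Tomei [3] for a simplex to fit tightly between concentric ellipsoids. Our construction combines $q$ blocks, each having a spectrum of the kind realized by Fiedler [2].

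### 2.2 When $y_0$ is outside $\mathcal S_{K,m}$

It is remarked in [6] that a small tilt of $y_0$ out of $\mathcal S_{K,m}$ can be absorbed by adjusting the constant. The next theorem gives the exact adjustment.

**Theorem 2.3** *Fix $K\ge3$, $1\le m\le K/2$ and $0<\epsilon<1/2$. Let $y_0$ be a unit vector with $\gamma=y_0'Jy_0>0$. The cone $\{y:|(y_0,y)|\ge\sqrt{1-\epsilon}\,\|y\|\}$ is admissible if and only if*

$$\gamma^2\ge4\epsilon(1-\epsilon)+(K-2)^2\epsilon^2.\tag{2.2}$$

If $y_0\in\mathcal S_{K,m}$, then $\gamma=1$ and (2.2) becomes $\epsilon\le1/K$.

### 2.3 Explicit conditions

Let $\lambda_1\ge\dots\ge\lambda_K$ be the nonzero eigenvalues of $\Omega$, with orthonormal eigenvectors $\xi_1,\dots,\xi_K$. By the Perron–Frobenius theorem [5], we may take $\xi_1$ positive. The *spectral choice* of $Y$ in (1.1) has columns $|\lambda_k|^{1/2}\xi_k$. For this choice, or any other in which no $y_i(1)$ vanishes, set

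$$b_k=\max_{1\le i\le n}|y_i(k)/y_i(1)|,\qquad 2\le k\le K.$$

**Corollary 2.1** *The NMF problem is solvable for $\Omega$ under any one of the following conditions.*

1. *$\sum_{k=2}^K|\lambda_k|\,\xi_k(i)^2/\xi_1(i)^2\le\lambda_1/(\kappa-1)$ for all $i$.*
2. *$m\le K/2$ and $\sum_{k=2}^Kb_k\le1$.*
3. *$\sum_{k=2}^Kb_k^{2/3}\le1$.*

*For every $(K,m)$, the constant $1/(\kappa-1)$ in the first condition is the largest possible.*

### 2.4 The inequality behind the case of $m>K/2$

**Theorem 2.4** *Let $P\in\mathbb R^{K,K}$ be symmetric, non-negative and nonsingular, with eigenvalues $\mu_1\ge\dots\ge\mu_K$, of which $m$ are negative. Then*

$$\|P\|\,\|P^{-1}\|_*=\sum_{k=1}^K\frac{\mu_1}{|\mu_k|}\ \ge\ \kappa(K,m).$$

*The bound is attained for every $(K,m)$.*

As in Turán's theorem, the bound is attained by $q$ disjoint cliques of nearly equal sizes, here suitably weighted.

**Remark 2.** The inequality $\operatorname{tr}P\ge0$ and Cauchy–Schwarz give the lower bound $q+m^2/q$. This equals $\kappa$ only when $q$ divides $m$. In general we must show that no matrix can imitate cliques of fractional size. We do so by attaching an integer-valued random "clique size" to each index. One step tests $P$ on a vector built from the square roots of the diagonal of a spectral projection. Such vectors also appear in the spectral gap comparisons of Ding, Hu, Liu and Zhou [1].

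## 3 Rank-$K$ network models that are DCMM models

By Section 1.2, each sufficient condition above gives a representation (1.4). As in [6], we do not ask for the identifiability conventions that $P$ have unit diagonal and that each community have a pure node. Conversely, the counterexamples in Theorem 2.1(b) can be scaled to have entries in $(0,1)$. They are then rank-$K$ network models with no $K$-community DCMM form.

Solvability is unchanged if $\Omega$ is replaced by $D\Omega D$ with $D$ positive and diagonal. So Corollary 2.1 may be applied to the degree-normalized matrix, for which $D(i,i)=(\sum_j\Omega(i,j))^{-1/2}$. With the spectral choice of $Y$ for that matrix, the hypothesis of Jin, Ke, Tang and Wang [10, Theorem 1.1] reads

$$m<K/2\qquad\text{and}\qquad\sum_{k=2}^Kb_k^2\le\frac1{K-1}.$$

By Cauchy–Schwarz, it implies our second condition. When one $b_k$ dominates, our condition allows $b_k^2$ to be larger by a factor approaching $K-1$.

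## 4 An example where circular cones do not suffice

Suppose (1.2) holds with $c=\sqrt{1-1/K}$, and put $t_i=|(y_0,y_i)|$. The component of $y_i$ orthogonal to $y_0$ has norm at most $t_i/\sqrt{K-1}$. Since $Jy_0=y_0$ and $\Omega$ is non-negative, $\Omega(i,j)/(t_it_j)$ lies within $1/(K-1)$ of $1$. Hence

$$\sqrt{\Omega(i,i)\Omega(j,j)}\,/\,\Omega(i,j)\le K/(K-2).\tag{4.1}$$

For large $K$, the circular condition therefore forces all community contrasts to be small.

Now consider a rank-$K$ model of the form

$$\Omega(i,j)=\theta_i\theta_j\Big(1+\sum_{k=2}^K\beta_k\phi_k(i)\phi_k(j)\Big),\qquad \theta_i>0,\quad|\phi_k(i)|\le1,\quad|\beta_k|=8^{1-k}.$$

Up to the order of coordinates, we can take $y_i=\theta_i(1,|\beta_2|^{1/2}\phi_2(i),\dots,|\beta_K|^{1/2}\phi_K(i))'$. Then $\sum_k b_k^{2/3}\le\sum_{k\ge2}2^{1-k}<1$. So this is a DCMM model for every $K$ and all signs of the $\beta_k$.

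If $\beta_2>0$, $\phi_2(i)=1$ and $\phi_2(j)=-1$, the left side of (4.1) is at least

$$\frac{1+1/8-1/56}{1-1/8+1/56}=\frac{31}{25}.$$

For $K\ge11$ this violates (4.1). The hypothesis of [6, Theorem 2.1] then fails for every choice of $Y$ and $y_0$, even when $m\le K/2$.

## 5 Discussion

Theorem 2.1 settles the circular cone condition (1.2) for all signatures. For $m>K/2$, the approach of [6] rescales one positive eigenvalue and then rotates. The optimal construction instead shares the negative eigenvalues evenly among all the positive ones, and so avoids the doubly stochastic inverse eigenvalue problem.

Our optimality statements concern whole cones, and an individual matrix outside an admissible cone may still be factorizable. For $K/2<m<K-1$ and unequal $\rho_k$, we claim only that $\Gamma(\rho)\le1$ is sufficient.

## References

[1] Y. Ding, C. Hu, S. Liu and C. Zhou. Comparing lower and upper spectral gaps of nonnegative symmetric matrices. arXiv:2611.24742, 2026.

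[2] M. Fiedler. Eigenvalues of nonnegative symmetric matrices. *Linear Algebra Appl.*, 9:119–142, 1974.

[3] P. Gibson, N. Saldanha and C. Tomei. Higher dimensional versions of theorems of Euler and Fuss. arXiv:2210.17350, 2022.

[4] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.*, 76:620–630, 1954.

[5] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

[6] J. Jin. A sharp NMF result with applications in network modeling. *NeurIPS*, 2022.

[7] J. Jin and T.-K. Huang. Sharp results for NIEP and NMF. 2024.

[8] J. Jin, Z. T. Ke and S. Luo. Mixed membership estimation for social networks. *J. Econometrics*, 239, 2024.

[9] J. Jin, Z. T. Ke and B. Sui. A new impossibility region for the $5\times5$ symmetric nonnegative inverse eigenvalue problem. arXiv:2608.19435, 2026.

[10] J. Jin, Z. T. Ke, J. Tang and J. Wang. Network goodness-of-fit for the block-model family. arXiv:2502.08609, 2025.

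[11] D. Kokol Bukovšek and H. Šmigoc. Symmetric nonnegative matrix trifactorization. *Linear Algebra Appl.*, 2023. arXiv:2106.14437.

[12] N. Shaked-Monderer and A. Berman. *Copositive and Completely Positive Matrices*. World Scientific, 2021.

[13] W. So and C. Xu. When does cp-rank equal rank? arXiv:1308.3193, 2013.

[14] Chebyshev direction of closed convex pointed cones. arXiv:2612.17993, 2026.

---

# Supplement

Theorems 2.1 and 2.3 and Corollary 2.1 are deduced from Theorem 2.2. Part (b) of Theorem 2.2 uses Theorem 2.4, whose proof in Section D is independent of the other sections.

## A Proof of Theorem 2.1

An orthogonal change of the first $q$ coordinates preserves $J$ and $\Omega$, so we may assume $y_0=e_1$. For $0<c<1$, condition (1.2) says that all $y_i$ lie in $\mathcal C(\rho)$, where $\rho_k^2=c^{-2}-1$ for every $k$. By (1.5),

$$\Gamma(\rho)=(\kappa-1)(c^{-2}-1).$$

This is at most $1$ exactly when $c^2\ge1-1/\kappa$. Both claims now follow from Theorem 2.2. ∎

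## B Proof of Theorem 2.2

We use Horn's theorem [4]: if $d\in\mathbb R^g$ is majorized by $\mu\in\mathbb R^g$, then $O\operatorname{diag}(\mu)O'$ has diagonal $d$ for some orthogonal $O$. Majorization means that the two vectors have equal sums and that, for each $l$, the $l$ largest entries of $\mu$ sum to at least as much as the $l$ largest entries of $d$.

**Lemma B.1** *Let $d_1,\dots,d_g\ge0$ and $\beta_2,\dots,\beta_g\ge0$ satisfy $\sum_jd_j=1-\sum_k\beta_k$. There is a $g\times g$ orthogonal matrix $O$ with non-negative first column such that*

$$O(j,1)^2-\sum_{k=2}^g\beta_kO(j,k)^2=d_j,\qquad1\le j\le g.$$

**Proof of Lemma B.1.** Let $\mu=(1,-\beta_2,\dots,-\beta_g)$. The sum of its $l$ largest entries is at least its total sum $\sum_jd_j$, which is at least the sum of any $l$ entries of $d$. So Horn's theorem applies. Changing the signs of rows makes the first column non-negative. ∎

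### B.1 Proof of part (a)

Multiplying $\rho$ by a constant larger than $1$ enlarges the cone, so we may assume $\Gamma(\rho)=1$. Take a minimizing partition $G_1,\dots,G_q$ and put $\ell_j=\sum_{k\in G_j}\rho_k$. Then $\sum_j\ell_j^2=1-\sum_{k=2}^q\rho_k^2$. The rows of the matrix from Lemma B.1 give an orthonormal basis $o_1,\dots,o_q$ of $\operatorname{span}(e_1,\dots,e_q)$ with

$$o_j(1)\ge0,\qquad o_j(1)^2-\sum_{k=2}^q\rho_k^2\,o_j(k)^2=\ell_j^2.\tag{B.1}$$

We build one block for each $j$. If $G_j$ is empty, let $P_j=(1)$ and $A_j=o_j$. Otherwise, apply Lemma B.1 with $d=0$ and weights $\rho_k/\ell_j$, $k\in G_j$. The columns give an orthonormal basis $\{\eta_0\}\cup\{\eta_k:k\in G_j\}$ of $\mathbb R^{|G_j|+1}$, with $\eta_0$ non-negative, such that

$$P_j=\eta_0\eta_0'-B_j,\qquad B_j=\sum_{k\in G_j}(\rho_k/\ell_j)\,\eta_k\eta_k',$$

has zero diagonal. The matrix $B_j$ is positive semi-definite with diagonal entries $\eta_0(l)^2$. Hence $|B_j(l_1,l_2)|\le\eta_0(l_1)\eta_0(l_2)$, and $P_j$ is non-negative. Let

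$$A_j=o_j\eta_0'+\sum_{k\in G_j}\sqrt{\ell_j/\rho_k}\;e_k\eta_k'.$$

In both cases $A_jP_jA_j'=o_jo_j'-\sum_{k\in G_j}e_ke_k'$. Therefore the $K\times K$ matrices $A=[A_1,\dots,A_q]$ and $P=\operatorname{diag}(P_1,\dots,P_q)$ satisfy $APA'=J$, and

$$\Omega=(YA)P(YA)'.$$

It remains to check the signs of $YA$. Let $a$ be column $l$ of $A_j$. By (B.1), $a(1)\ge0$ and

$$a(1)^2-\sum_{k=2}^K\rho_k^2a(k)^2=\ell_j^2P_j(l,l)=0.$$

For $y\in\mathcal C(\rho)$, Cauchy–Schwarz gives $|\sum_{k\ge2}y(k)a(k)|\le|y(1)|\,a(1)$. So row $i$ of $YA$ is non-negative if $y_i(1)>0$ and non-positive if $y_i(1)<0$. The case $y_i(1)=0$ would force $y_i=0$, contradicting irreducibility.

We finish with the sign argument of [6]. If $y_i(1)>0>y_j(1)$, then $\Omega(i,j)\le0$, and so $\Omega(i,j)=0$. By irreducibility, all $y_i(1)$ have the same sign. Thus $Z=YA$ or $Z=-YA$ is non-negative, and $\Omega=ZPZ'$.

If $m\le K/2$, each $G_j$ has at most one element. Then $A_jA_j'=o_jo_j'+\sum_{k\in G_j}e_ke_k'$, so $A$ is orthogonal, and we take $Q=\pm A'$. ∎

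### B.2 Proof of part (b)

Replace each $\rho_k$ by $\min\{\rho_k,1\}$. This shrinks the cone and keeps equal $\rho_k$ equal. It also preserves $\Gamma(\rho)>1$, by (2.1) and $K\ge3$. Choose $0<\delta<1$ so that $\sigma=\delta\rho$ still has $\Gamma(\sigma)>1$.

Pick finitely many points $x_1,\dots,x_n$ in the open ellipsoid of $\mathbb R^{K-1}$ with semi-axes $\rho_k$, such that their convex hull contains the closed ellipsoid with semi-axes $\sigma_k$. By adding points, make this set invariant under all coordinate sign changes. Let $y_i=(1,x_i')'$. Then $y_i\in\mathcal C(\rho)$, and $Y$ has nonzero orthogonal columns. The matrix $\Omega=YJY'$ is positive because $\|x_i\|<1$.

Suppose that $\Omega=ZPZ'$ with $Z\in\mathbb R^{n,K}$ and $P$ non-negative. We derive a contradiction.

Since $\Omega$ has rank $K$, the matrices $Z$ and $Y$ have the same column space. So $Z=YA$ with $A$ invertible, and

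$$APA'=J.\tag{B.2}$$

In particular, $P$ is symmetric and nonsingular, with $m$ negative eigenvalues. Denote the rows of $A$ by $\alpha',u_2',\dots,u_K'$. Non-negativity of $Z$ says that, for each $l$, the affine function $\alpha(l)+\sum_{k\ge2} x(k)u_k(l)$ is non-negative at all $x_i$. It is therefore non-negative on the ellipsoid with semi-axes $\sigma_k$, which gives

$$\alpha(l)\ge\Big(\sum_{k=2}^K\sigma_k^2u_k(l)^2\Big)^{1/2},\qquad1\le l\le K.\tag{B.3}$$

As $A$ has no zero column, $\alpha$ is positive. As $P$ has no zero row, $P\alpha$ is positive too.

Let $D$ be diagonal with $D(l,l)^2=(P\alpha)(l)/\alpha(l)$ and $D(l,l)>0$. Replace $(A,P)$ by $(AD,D^{-1}PD^{-1})$. This preserves (B.2), (B.3) and the non-negativity of $P$, and it makes $P\alpha=\alpha$.

A positive eigenvector of a non-negative matrix belongs to its spectral radius [5], so $\|P\|=1$. Also $\|\alpha\|^2=\alpha'P\alpha=1$ by (B.2). Squaring (B.3) and summing over $l$ gives

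$$\sum_{k=2}^K\sigma_k^2\|u_k\|^2\le1.\tag{B.4}$$

We now treat the three cases.

* **$m\le K/2$.** By (B.2), $1=|u_k'Pu_k|\le\|u_k\|^2$. So (B.4) gives $\Gamma(\sigma)=\sum_k\sigma_k^2\le1$.

* **All $\sigma_k$ equal $\sigma_0$.** By (B.2), $P^{-1}=A'JA=\alpha\alpha'+\sum_kJ(k,k)u_ku_k'$. Theorem 2.4, the triangle inequality and (B.4) give
$$\kappa\le\|P^{-1}\|_*\le1+\sum_k\|u_k\|^2\le1+\sigma_0^{-2}.$$
Thus $\Gamma(\sigma)=(\kappa-1)\sigma_0^2\le1$.

* **$m=K-1$.** The matrix $B=\alpha\alpha'-P$ is positive semi-definite, with $\operatorname{tr}B=1-\operatorname{tr}P\le1$. By (B.2), $u_k'\alpha=u_k'P\alpha=0$, so the vectors $B^{1/2}u_k$ are orthonormal. It follows that $\sum_k\|Bu_k\|^2\le\operatorname{tr}B\le1$. By Cauchy–Schwarz and (B.4),
$$\Gamma(\sigma)^{1/2}=\sum_k\sigma_k=\sum_k(\sigma_ku_k,Bu_k)\le1.$$

Each case contradicts $\Gamma(\sigma)>1$. ∎

## C Proof of Theorem 2.3 and Corollary 2.1

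Consider Theorem 2.3 first. A linear change of coordinates that preserves the form $y'Jy$ leaves $\Omega$ unchanged, so it preserves admissibility. Using orthogonal maps on the first $q$ and the last $m$ coordinates, we may assume $y_0=\cos\varphi\,e_1+\sin\varphi\,e_K$. Then $\gamma=\cos2\varphi$. With $z=(y(1),y(K))'$ and $w=(\cos\varphi,\sin\varphi)'$, the cone is

$$z'Bz\ge(1-\epsilon)\sum_{k=2}^{K-1}y(k)^2,\qquad B=ww'-(1-\epsilon)I_2.$$

Let $J_2=\operatorname{diag}(1,-1)$. The matrix $J_2B$ has trace $\gamma$ and determinant $\epsilon(1-\epsilon)$.

Suppose first that $\gamma^2>4\epsilon(1-\epsilon)$. Then $J_2B$ has distinct positive eigenvalues $\nu_1,\nu_2$, and its eigenvectors are $J_2$-orthogonal. Suitably scaled and ordered, they form a basis in which the forms $J_2$ and $B$ become $\operatorname{diag}(1,-1)$ and $\operatorname{diag}(\nu_1,-\nu_2)$.

On every nonzero $J_2$-null vector, the form $B$ thus has the sign of $\nu_1-\nu_2$. In the original coordinates, its values at $(1,1)'$ and $(1,-1)'$ sum to $2(2\epsilon-1)<0$. Hence

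$$\nu_2-\nu_1=\sqrt{\gamma^2-4\epsilon(1-\epsilon)}.$$

In the new coordinates, the cone is $\mathcal C(\rho)$ with $\rho_K^2=\nu_1/\nu_2$ and $\rho_k^2=\nu_1/(1-\epsilon)=\epsilon/\nu_2$ for $1<k<K$. By Theorem 2.2, it is admissible if and only if $\nu_1+(K-2)\epsilon\le\nu_2$. This is (2.2).

Suppose instead that $\gamma^2\le4\epsilon(1-\epsilon)$, so that (2.2) fails. Decrease $\epsilon$ until $4\epsilon(1-\epsilon)$ is just below $\gamma^2$. Then (2.2) still fails, so the smaller cone is not admissible by the first case. Hence the original cone is not admissible either. ∎

Now consider Corollary 2.1. For the spectral choice of $Y$, the first condition says that all $y_i$ lie in $\mathcal C(\rho)$ with $\rho_k^2=1/(\kappa-1)$. For the second condition take $\rho_k=b_k^{1/2}$, and for the third take $\rho_k=b_k^{2/3}$. In these two cases $\sum_kb_k^2/\rho_k^2\le1$, so again all $y_i\in\mathcal C(\rho)$. In all three cases $\Gamma(\rho)\le1$, by (1.5) and (2.1), and Theorem 2.2(a) applies.

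For the last claim, take a counterexample from Theorem 2.2(b) with equal $\rho_k$. There $Y'Y$ is diagonal and $\Omega Y=YJ(Y'Y)$. So each column of $Y$ is an eigenvector of $\Omega$, with squared norm equal to the modulus of its eigenvalue. The first column is positive, so it belongs to $\lambda_1$. Thus $Y$ is a spectral choice up to the order of the other columns, and $1/(\kappa-1)$ cannot be increased. ∎

## D Proof of Theorem 2.4

We first show that the bound is attained. Take a minimizing split $m_1,\dots,m_q$ in (1.5), and let $P$ be block diagonal. Its $j$-th block is $(1)$ if $m_j=0$, and otherwise is $(\mathbf 1\mathbf 1'-I)/m_j$, of order $m_j+1$. This block has the eigenvalue $1$ once and, when $m_j\ge1$, the eigenvalue $-1/m_j$ with multiplicity $m_j$. So $\|P\|\|P^{-1}\|_*=\sum_j(1+m_j^2)=\kappa$.

The lower bound uses two lemmas, proved in Sections D.1 and D.2.

**Lemma D.1** *For $a,b\ge1$, $v\ge0$ and $-1\le c\le1$,*

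$$[av-(a+1)c]^2+[bv-(b+1)c]^2+2v\big[2\sqrt{ab}-(a+b)c\big]+c^2(a-b)^2\ \ge\ (a+b+2)\,c^2(1-c^2).$$

**Lemma D.2** *Let $E$ be an orthogonal projection of rank $q$ on $\mathbb R^K$ with all $p_i=E_{ii}>0$, and let $t\ge1$ be an integer. Put $c_{ij}=E_{ij}/\sqrt{p_ip_j}$ and $h_i=\max\{1/p_i,t\}$. Then*

$$\sum_i(2h_i-p_ih_i^2)-\sum_{i<j}E_{ij}^2(h_i-h_j)^2+\sum_{i,j}p_ic_{ij}^2(1-c_{ij}^2)\ \ge\ (2t+1)K-t(t+1)q.$$

Normalize $P$ so that $\mu_1=\|P\|=1$. If $m\le K/2$, the claim is immediate, since $\kappa=K$ and every $1/|\mu_k|\ge1$. So assume $s=\lfloor m/q\rfloor\ge1$.

Let $E$ be the orthogonal projection onto the span of the eigenvectors of $P$ with positive eigenvalues. If $E_{ii}=0$, then $e_i$ lies in the negative spectral subspace, which gives $P_{ii}<0$. Hence all $p_i=E_{ii}$ are positive. Take $t=s+1$, define $c_{ij}\in[-1,1]$ and $h_i$ as in Lemma D.2, and put

$$\tau_i=h_i-1\ge1.$$

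*Step 1: a bound for each index.* Let $0<|\mu|\le1$ and $\tau\in\mathbb R$. Write $\chi=1$ if $\mu>0$ and $\chi=0$ otherwise. Then

$$\frac1{|\mu|}\ge(1-\tau^2)\chi+2\tau(1-\chi)+\tau^2\mu+[1+\tau\mu-(1+\tau)\chi]^2+2\tau\chi(1-\mu).$$

Indeed, for either sign of $\mu$, the left side minus the right side equals $(1-|\mu|)(1-\tau|\mu|)^2/|\mu|$. Writing $|P|=(P^2)^{1/2}$, the spectral theorem gives, in the positive semi-definite order,

$$|P|^{-1}\succeq(1-\tau^2)E+2\tau(I-E)+\tau^2P+[I+\tau P-(1+\tau)E]^2+2\tau(E-PE).$$

Take the $(i,i)$ entry with $\tau=\tau_i$. Drop the term $\tau_i^2P_{ii}\ge0$, and drop the term $j=i$ in the expansion of the square. Since $(1-\tau_i^2)p_i+2\tau_i(1-p_i)=2p_i-2+2h_i-p_ih_i^2$, we obtain

$$(|P|^{-1})_{ii}\ge 2p_i-2+2h_i-p_ih_i^2+\sum_{j\ne i}(\tau_iP_{ij}-h_iE_{ij})^2+2\tau_i\Big(p_i-\sum_jP_{ij}E_{ij}\Big).\tag{D.1}$$

*Step 2: using the spectral radius.* Apply $z'Pz\le\|z\|^2$ to the vector $z(i)=\sqrt{\tau_ip_i}$. The terms with $i=j$ cancel, and we get

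$$\sum_i2\tau_i\Big(p_i-\sum_jP_{ij}E_{ij}\Big)\ge\sum_{i<j}2P_{ij}\Big[2\sqrt{\tau_i\tau_jp_ip_j}-(\tau_i+\tau_j)E_{ij}\Big].\tag{D.2}$$

Sum (D.1) over $i$, and use (D.2) and $\sum_ip_i=q$. This yields

$$\|P^{-1}\|_*\ge-2m+\sum_i(2h_i-p_ih_i^2)+\sum_{i<j}W_{ij},\tag{D.3}$$

where

$$W_{ij}=(\tau_iP_{ij}-h_iE_{ij})^2+(\tau_jP_{ij}-h_jE_{ij})^2+2P_{ij}\Big[2\sqrt{\tau_i\tau_jp_ip_j}-(\tau_i+\tau_j)E_{ij}\Big].$$

*Step 3: eliminating the entries of $P$.* Apply Lemma D.1 with $a=\tau_i$, $b=\tau_j$, $v=P_{ij}/\sqrt{p_ip_j}\ge0$ and $c=c_{ij}$, and multiply by $p_ip_j$. Since $p_ih_i\ge1$, we have $p_ip_j(h_i+h_j)\ge p_i+p_j$. Therefore

$$W_{ij}\ge(p_i+p_j)\,c_{ij}^2(1-c_{ij}^2)-E_{ij}^2(h_i-h_j)^2.$$

Insert this into (D.3), note that $c_{ii}=1$, and apply Lemma D.2 with $t=s+1$:

$$\|P^{-1}\|_*\ge-2m+(2s+3)K-(s+1)(s+2)q=q+(2s+1)m-s(s+1)q=\kappa.\qquad∎$$

### D.1 Proof of Lemma D.1

Denote the left side by $F$, and let $L=a+b+2$. If $c\le0$, then $F\ge[(a+1)^2+(b+1)^2]c^2\ge Lc^2$, which suffices.

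Assume $c>0$ and write $v=c(1+w)$, so that $w\ge-1$. Let $r=\sqrt{ab}\ge1$ and $d=a+b-2r\ge0$. Then

$$F=c^2G+4r(1+w)\,c(1-c),\qquad G=(aw-1)^2+(bw-1)^2-2d(1+w)+(a-b)^2.$$

We have $a^2+b^2=2r^2+(a-b)^2$ and $(a-b)^2=d(d+4r)\ge4d$. Hence

$$\begin{aligned}G&=2(1-rw)^2+(a-b)^2(1+w^2)-4dw-2d\\&\ge2(1-rw)^2+d\,[(2w-1)^2+1]\\&\ge2(1-rw)^2+d.\end{aligned}$$

Let $\theta=[2(1-rw)+d]/L$. Since $L=2r+d+2$, we have $L(1-\theta)=2r(1+w)\ge0$, so $\theta\le1$. By Cauchy–Schwarz,

$$L^2\theta^2\le(2+d)\,[2(1-rw)^2+d]\le LG.$$

It follows that $F\ge Lc\,f(\theta)$, where $f(\theta)=c\theta^2+2(1-\theta)(1-c)$. It remains to show that $f(\theta)\ge c(1-c^2)$.

* If $c\le1/2$, then $\theta\le1$ gives $f(\theta)\ge c\,[\theta^2+2(1-\theta)]\ge c$.
* If $c\ge1/2$, minimizing over all real $\theta$ gives $f(\theta)\ge2(1-c)-(1-c)^2/c$. So
$$f(\theta)-c(1-c^2)\ge(1-c)^2(2+c-1/c)\ge0.\qquad∎$$

### D.2 Proof of Lemma D.2

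Let $x_i=h_i-t=(1/p_i-t)_+$ and $V_i=\sum_jc_{ij}^2(1-c_{ij}^2)$. Since $x_i(1-tp_i)=p_ix_i^2$,

$$2h_i-p_ih_i^2=2t-t^2p_i+p_ix_i^2.$$

Since $\sum_jE_{ij}^2=p_i$,

$$\sum_{i<j}E_{ij}^2(h_i-h_j)^2=\sum_ip_ix_i^2-\sum_{i,j}E_{ij}^2x_ix_j.$$

The left side of the lemma therefore equals $2tK-t^2q+\sum_{i,j}E_{ij}^2x_ix_j+\sum_ip_iV_i$. So we must show that

$$\sum_{i,j}E_{ij}^2x_ix_j+\sum_ip_iV_i\ge K-tq.\tag{D.4}$$

Write $E=UU'$ with $U'U=I_q$, and write row $i$ of $U$ as $\sqrt{p_i}\,g_i'$. The $g_i$ are unit vectors with $(g_i,g_j)=c_{ij}$ and $\sum_ip_ig_ig_i'=I_q$. With $N_i=\sum_jc_{ij}^2$, this gives

$$\sum_jp_jc_{ij}^2=1\quad\text{for each }i,\qquad\sum_ip_iN_i=K.\tag{D.5}$$

Let $M=\sum_jp_jx_jg_jg_j'$. Since $p_jx_j=(1-tp_j)_+$, the first identity in (D.5) shows that

$$g_i'Mg_i=\sum_j(1-tp_j)_+\,c_{ij}^2\ge(N_i-t)_+.$$

Consequently,

$$\sum_{i,j}E_{ij}^2x_ix_j=\operatorname{tr}M^2=\sum_ip_i\|Mg_i\|^2\ge\sum_ip_i(g_i'Mg_i)^2\ge\sum_ip_i(N_i-t)_+^2.\tag{D.6}$$

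Finally we use that $t$ is an integer. Fix $i$, and let $X$ be a sum of independent Bernoulli variables with means $c_{i1}^2,\dots,c_{iK}^2$. Then $X$ has mean $N_i$ and variance $V_i$. As $X-t$ is an integer, $(X-t)^2\ge X-t$. Taking expectations gives $(N_i-t)^2+V_i\ge N_i-t$. Hence

$$(N_i-t)_+^2+V_i\ge N_i-t,$$

the case $N_i<t$ being trivial. Multiply by $p_i$ and sum over $i$. Together with (D.5) and (D.6), this proves (D.4). ∎
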